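\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\title{Necessary and Sufficient Conditions for the Stability of Closed Jackson Networks with I.I.D.\ Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a closed network of single-server FIFO queues with $N\ge2$ customers and irreducible Bernoulli routing. The service times are independent, positive, integrable, and identically distributed at each queue. Their laws are otherwise arbitrary. We determine exactly when the process of queue lengths and residual service times has a unique stationary law. Let $D$ be the supremum of the possible service times. Uniqueness fails in two situations only. In the first, all services are deterministic and the durations of all circuits are multiples of a number larger than $ND$. In the second, two queues with constant service time $D$ lie on every circuit, and the maximal service times add up to less than $ND$ along every circuit. In both we find all the stationary laws. In the remaining cases the process is positive Harris recurrent, apart from one explicit boundary case where the stationary law is unique but Harris recurrence fails. This solves, for i.i.d.\ services, a problem stated by Mairesse in 1997.
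\end{abstract}

\section{Introduction}

In a network of single-server FIFO queues, the date of the $n$-th departure from station $i$ satisfies
\begin{equation}\label{eq:rec}
x_i(n)=\sigma_i(n)+\max\bigl(x_i(n-1),\,a_i(n)\bigr).
\end{equation}
Here $\sigma_i(n)$ is a service time and $a_i(n)$ is the date at which station $i$ receives its $n$-th customer. In a closed Jackson network, $N$ customers circulate for ever, and the destination of each departure is drawn from a routing matrix. No queue can grow without bound. Stability therefore means that there is a unique stationary regime.

For exponential services, uniqueness and the product form go back to Gordon \& Newell \cite{GoNe}. General i.i.d.\ services were studied by Borovkov \cite{boro}, Sigman \cite{sigm}, Foss \cite{foss} and Kaspi \& Mandelbaum \cite{KaMa92,KaMa94}; see Bambos \cite{bamb} for rings. These works give sufficient conditions. Some condition is needed, because a network can remember an initial delay for ever. Mairesse \cite[\S2.2]{mair} stated the search for the minimal assumptions as an open problem. He obtained necessary and sufficient conditions when the routing is a single cycle. In that case \eqref{eq:rec} is linear in the (max,+) algebra, and the criterion is the existence of a product of matrices of rank one. He made it explicit when there are as many customers as queues.

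With general routing, $a_i(n)$ is an order statistic of departure dates. Customers overtake each other, and the recursion is no longer (max,+) linear. We nevertheless give a complete and explicit answer for positive, integrable, i.i.d.\ service times, independent from one station to another. It involves four quantities:
\begin{itemize}
\item $D$, the supremum of the possible service times;
\item $W$, the largest sum of maximal service times along a circuit;
\item $K$, the set of stations which lie on every circuit and have constant service time $D$;
\item $L$, the greatest common divisor of the durations of the circuits if all services are deterministic and these durations are commensurable, and $0$ otherwise.
\end{itemize}
For irreducible routing and $N\ge2$, \emph{the stationary law is unique if and only if}
\begin{equation}\label{eq:crit}
L\le ND\qquad\text{and}\qquad\bigl(\,|K|\le1\ \text{ or }\ ND\le W\,\bigr).
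\end{equation}
We also determine when the network is positive Harris recurrent, and we find all the stationary laws when \eqref{eq:crit} fails. No density, unbounded support or dominant station is assumed. For instance, every such network with at most one deterministic server is positive Harris recurrent.

Like the works above, we look for a sequence of events after which the initial state is forgotten. We first confine the customers to one circuit, where (max,+) arguments apply. This succeeds unless every circuit is of one of two degenerate types. The main task is to show that switching between degenerate circuits still erases the initial state, except in the announced cases. We do not treat stationary ergodic service sequences, which are also mentioned in \cite{mair} and for which other phenomena occur, see Baccelli, Foss \& Mairesse \cite{BFM}.

Section \ref{se:model} describes the model and two examples. Section \ref{se:harris} contains the probabilistic tools. Section \ref{se:res} states the main theorem and proves its direct part. Section \ref{se:conv} proves the converses. Three proofs are postponed to the Appendix.

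\section{The Model and Two Motivating Examples}\label{se:model}

\subsection{Closed Jackson networks}

There are $k$ stations, each with one FIFO server and an unlimited buffer, and $N\ge2$ indistinguishable customers. A customer leaving $i$ goes at once to $j$ with probability $p_{ij}$. The matrix $(p_{ij})$ is irreducible. The service times at $i$ are distributed as a variable $\sigma_i$, with $\sigma_i>0$ a.s.\ and $E\sigma_i<\infty$. All service times and routing decisions are independent. \textbf{These assumptions hold throughout the paper.}

The state $X(t)$ consists of the numbers $q_i$ of customers at the stations and of the residual service times $r_i$, with $r_i=0$ if and only if $q_i=0$. It is a right-continuous strong Markov process. We write $\cE$ for the state space, $\cE_R$ for the set of states with $\max_ir_i\le R$, and $P_\xi$ for the law of the process started at $\xi$.

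The routing graph has an arc $i\to j$ when $p_{ij}>0$. \emph{Circuits} and \emph{paths} are elementary, whereas \emph{walks} need not be. A station is \emph{unavoidable} if it lies on every circuit. It is \emph{deterministic} if $\sigma_i$ is a.s.\ constant, and \emph{random} otherwise. Let $b_i\in(0,\infty]$ be the supremum of the support of $\sigma_i$. The \emph{weight} of a walk $i_0\to\dots\to i_p$ is $b_{i_1}+\dots+b_{i_p}$.

\begin{defi}
We put $D=\max_ib_i$. We let $W$ be the largest weight of a circuit, and $K$ the set of unavoidable deterministic stations with $b_i=D$. If all stations are deterministic and the weights of the circuits generate a discrete subgroup of $\R$, we let $L>0$ be its generator. Otherwise $L=0$.
\end{defi}

\paragraph{Blocks.} Let $K'$ be a set of $\kappa\ge2$ unavoidable stations, and let $u_0\in K'$. Removing $u_0$ leaves an acyclic graph. We can therefore order the stations, starting with $u_0$, so that every arc not entering $u_0$ goes forward. Let $u_0,\dots,u_{\kappa-1}$ be the elements of $K'$ in this order, and put $u_\kappa=u_0$. For $1\le l\le\kappa$, \emph{block} $l$ consists of the stations which come after $u_{l-1}$, cyclically, up to and including $u_l$. Every arc lies on a circuit, so no arc jumps over an element of $K'$. Hence the circuits are exactly the concatenations of paths from $u_{l-1}$ to $u_l$ through block $l$, chosen independently for $l=1,\dots,\kappa$.

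\subsection{Two ways of remembering the initial state}

\begin{exam}[Free flow]\label{ex:free}
Let all service times equal $1$, and let the routing matrix have period $L>N$. Start the customers at distances at least $1$ from each other on the circle $\R/L\Z$ formed by the periodic classes. They never meet, whatever their routes, and their distances on the circle are conserved.
\end{exam}

\begin{exam}[Twin bottlenecks]\label{ex:twin}
Take six stations with arcs $1\to\{2,3\}\to4\to\{5,6\}\to1$. Let $\sigma_1=\sigma_4=1$, and let the other service times be uniform on $(0,1/2)$. If stations $1$ and $4$ both start with several customers, neither is ever idle. The lag between their departures is then conserved, although routing and services are random.
\end{exam}

We shall see that these two mechanisms account for every failure of uniqueness.

\section{Harris Recurrence and Scenarios}\label{se:harris}

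The process is \emph{positive Harris recurrent} if it has a stationary law $\pi$ such that, from every initial state, it a.s.\ spends an infinite time in each set of positive $\pi$-measure. Then $\pi$ is the only stationary law, and the averages
\begin{equation}\label{eq:ces}
\frac1t\int_0^tP_\xi(X(s)\in\cdot\,)\,ds
\end{equation}
converge to $\pi$ in total variation for every $\xi$. Averaging cannot be dispensed with, since $X$ may be periodic.

Let $\Gamma(\xi,\cdot)=\int_0^\infty e^{-t}P_\xi(X(t)\in\cdot\,)\,dt$. This is the kernel of $X$ sampled at the points of an independent Poisson process. The process $X$ and the chain $\Gamma$ have the same stationary laws, and one is positive Harris recurrent if and only if the other is \cite{ADR,MeTw2}. For the standard facts on chains used below, see \cite{MeTw}.

\begin{defi}
Fix, for each station $i$, a finite list of compact sets $J\subset(0,\infty)$ with $P(\sigma_i\in J)>0$. A \emph{scenario} is a non-anticipating rule which
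\begin{itemize}
\item chooses the destination of each departure, along an arc of the routing graph;
\item chooses a set $J$ in the list whenever a service begins, the service time being then drawn from its law conditioned on $J$;
\item stops at some time $\tau$.
\end{itemize}
A set $A\subset\cE$ is \emph{synchronizable} if there are a constant $T$, lists of sets, and for each $\xi\in A$ a scenario started at $\xi$ with $\tau\le T$, such that the law of $X(\tau)$ does not depend on $\xi$.
\end{defi}

In a scenario, \emph{bounded} means bounded independently of the initial state in $A$ and of the values drawn. Service times are bounded below, so a scenario of bounded duration makes a bounded number of choices. The true network makes each of these choices with a probability bounded below. Hence the true law of the trajectory up to $\tau$ dominates $p$ times its law under the scenario, for a constant $p>0$.

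We fix $R$ such that $\sum_iE(\sigma_i-R)^+/E\sigma_i<1$, taking $R=D$ if $D<\infty$. A set $A$ is \emph{absorbing} if $P_\xi(X(t)\in A)=1$ for all $\xi\in A$ and $t\ge0$.

\begin{lemm}\label{le:harris}
If $\cE_R$ is synchronizable, then $X$ is positive Harris recurrent. A non-empty absorbing synchronizable set carries exactly one stationary law.
\end{lemm}

\begin{proof}
Let $A$ be synchronizable, with final law $\nu$. The strong Markov property gives $\Gamma(\xi,\cdot)\ge pe^{-T}\nu\Gamma$ for $\xi\in A$. If $A$ is absorbing, this is Doeblin's condition on $A$, and the second statement follows.

Now let $A=\cE_R$. The time spent with $r_i>R$ during $[0,t]$ is at most $r_i(0)+\sum_n(\sigma_i(n)-R)^+$, the sum being over the services begun by time $t$. Their number is a.s.\ at most $t/E\sigma_i+o(t)$. By the choice of $R$, the process a.s.\ spends a positive lower fraction of its time in $\cE_R$. So the chain $\Gamma$ visits the small set $\cE_R$ with positive lower frequency, from every initial state. It is therefore Harris recurrent, and it is not null.
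\end{proof}

\section{Presentation of the Results}\label{se:res}

\subsection{The main theorem}

Consider the following conditions. They are mutually exclusive, since $L\le W$.
\begin{description}
\item[(F)] $L>ND$.
\item[(B)] $|K|\ge2$ and $W<ND$.
\item[(C)] $|K|\ge2$, $W=ND$, and every circuit of weight $W$ contains a station $i$ with $P(\sigma_i=b_i)=0$.
\end{description}

\begin{theo}\label{th:main}
Consider a closed Jackson network satisfying the assumptions of Section \ref{se:model}.
\begin{enumerate}
\item If none of (F), (B), (C) holds, then $X$ is positive Harris recurrent.
\item If (C) holds, then $X$ has a unique stationary law, and the averages \eqref{eq:ces} converge weakly to it from every initial state. The process is not positive Harris recurrent.
\item If (F) or (B) holds, then $X$ has a continuum of mutually singular stationary laws.
\end{enumerate}
In particular a stationary law always exists, and it is unique if and only if \eqref{eq:crit} holds.
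\end{theo}

\begin{coro}
The process $X$ is positive Harris recurrent if at most one station is deterministic. The same is true if some station is random and at most one station is unavoidable.
\end{coro}

\begin{exam}[Twin bottlenecks, continued]
In Example \ref{ex:twin} we have $D=1$, $K=\{1,4\}$ and $W=3$. The network is in case 1 for $N=2$, in case 2 for $N=3$, and in case 3 for $N\ge4$.
\end{exam}

\begin{exam}[Cyclic network]
Let the routing be a single cycle and let $N=k$. Then $L\le W\le ND$. Case 1 holds if and only if $|K|\le1$ or every $\sigma_i$ has an atom at $D$. Equivalently, with positive probability, one service time exceeds all the others or all are equal. This is the coupling condition found in \cite[\S7]{mair}, for independent stations.
\end{exam}

The rest of this section proves part 1. Parts 2 and 3 are contained in Theorems \ref{th:F}, \ref{th:B} and \ref{th:C}.

\subsection{Preliminary results: one circuit}

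Let $C$ be a circuit. Route the customers along shortest paths to $C$, and along $C$ afterwards. In a scenario started in $\cE_R$ each sojourn at a station is bounded, so all customers are on $C$ after a bounded time. As long as they are then routed along $C$, we say that the network \emph{cruises} on $C$.

A cruising network is (max,+) linear. Lemma \ref{le:const} belongs to the deterministic theory of Cohen, Dubois, Quadrat \& Viot \cite{CDQV}. Lemma \ref{le:spine} is a form of the criterion of \cite{mair}, made robust under perturbation as in Merlet \cite[Lemma 3.3]{merl}. Direct proofs are given in \S\ref{ap:paths}.

\begin{lemm}\label{le:const}
Let the network cruise on $C$ with constant service times $s_i$ such that $\sum_Cs_i\ge N\max_Cs_i$. After a bounded time, no customer waits.
\end{lemm}

We write $w(C)$ for the weight of $C$, and we call $d(C)=\max_Cb_i$ its \emph{level}.

\begin{lemm}\label{le:spine}
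For $i\in C$, let $s_i>0$ belong to the support of $\sigma_i$. The set $\cE_R$ is synchronizable in each of the following cases.
\begin{enumerate}
\item[(a)] The maximum of the $s_i$ is attained at one station only, and $\sum_Cs_i<N\max_Cs_i$.
\item[(b)] $Nd(C)\le w(C)<\infty$, $N\max_Cs_i<w(C)$, and $s_i<b_i$ for some $i\in C$.
\end{enumerate}
\end{lemm}

In case (a) the customers accumulate at one slow station. In case (b) they accumulate behind one slow customer.

\begin{defi}
The \emph{bottlenecks} of $C$ are its deterministic stations with $b_i=d(C)$. The circuit is \emph{free} if all its stations are deterministic and $w(C)>Nd(C)$. It is \emph{saturated} if it has at least two bottlenecks and $\sum_C\sigma_i<Nd(C)$ a.s.
\end{defi}

The last inequality means that $w(C)<Nd(C)$, or that $w(C)=Nd(C)$ and some $\sigma_i$, $i\in C$, has no atom at $b_i$.

\begin{prop}\label{pr:one}
If some circuit is neither free nor saturated, then $\cE_R$ is synchronizable.
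\end{prop}

\begin{proof}
Let $C$ be such a circuit, with weight $w$ and level $d$. If $d=\infty$, apply Lemma \ref{le:spine}(a) with one very large $s_i$. Assume now $d<\infty$.

If $w>Nd$, then $C$ has a random station. Take $s_i<b_i$ there and $s_i=b_i$ elsewhere, and apply Lemma \ref{le:spine}(b).

If $w=Nd$ and every $\sigma_i$, $i\in C$, has an atom at $b_i$, cruise with service times $b_i$. By Lemma \ref{le:const}, after a bounded time each lap lasts $Nd$. Departures from a station with $b_i=d$ are at least $d$ apart, hence exactly $d$ apart. The state at such a departure is therefore a fixed one.

In the remaining case $\sum_C\sigma_i<Nd$ a.s., so $C$ has at most one bottleneck. Choose $u\in C$ with $b_u=d$, taking the bottleneck if there is one. Take $s_i<b_i$ at the random stations other than $u$, and $s_i=b_i$ elsewhere. The maximum is attained only at $u$. If $\sum_Cs_i<Nd$, apply Lemma \ref{le:spine}(a). Otherwise $w=Nd$, all stations other than $u$ are deterministic, and so $u$ is random. Lower $s_u$ and apply Lemma \ref{le:spine}(b).
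\end{proof}

\textbf{For the rest of this section, every circuit is free or saturated.} Every station lies on a circuit, so $R=D<\infty$.

\subsection{Stability of networks with a saturated circuit}\label{ss:sat}

We use scenarios in which successive service times at a station never decrease. For each random station $i$, choose a compact interval $I_i\subset(0,b_i)$ of positive probability which either is a single atom or contains no atom. For any $M$, it contains compact sets
\[
J_i^1\le J_i^2\le\dots\le J_i^{M+N}
\]
of positive probability, where $J\le J'$ means $\max J\le\min J'$. The $n$-th service begun at $i$ is drawn from $J_i^n$. The last $N$ sets are reserved for Lemma \ref{le:end}. All the time bounds below depend on the intervals $I_i$ but not on $M$. So $M$ can be chosen larger than the number of services used.

Let $C$ be a saturated circuit of level $d$. We use interval notation for portions of $C$, in the direction of travel. If $v$ is a bottleneck, $v^-$ is the preceding one, and $(v^-,v]$ is the \emph{section} of $v$. For $z\in C$, we let $z^+$ be the bottleneck whose section contains $z$. An arrival at a station of $C$ is \emph{regular} if it comes from the preceding station of $C$.

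\begin{lemm}\label{le:quiet}
Let $j\in(v^-,v]$. Consider a period during which all arrivals in $(v^-,j]$ are regular; customers may be sent away from $C$. If a customer leaves $v^-$ and crosses $(v^-,j]$ without waiting, then no customer who leaves $v^-$ later waits in $(v^-,j]$ during this period.

If the network cruises on $C$ and $j\ne v$, such a customer appears within a bounded time. Thus, after a bounded time, customers wait only at bottlenecks.
\end{lemm}

\begin{proof}
We argue by induction along the section. Consider customers who leave $v^-$ and do not wait before $j$. Two of them who reach $j$ consecutively left $v^-$ at least $d$ apart. The second had service times at least as long as the first, so they reach $j$ at least $d$ apart. Services at $j$ last at most $d$. So if the first does not wait at $j$, neither does the second.

If $j\ne v$, services at $j$ last at most $d-\delta$ for a fixed $\delta>0$. The waiting time at $j$ is bounded, and it decreases by at least $\delta$ with each customer until it vanishes.
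\end{proof}

A \emph{witness} for $v$ is a customer who leaves $v^-$ and crosses the whole section of $v$ without waiting. The bottleneck $v$ is \emph{quiet} if it has had a witness, and all arrivals in its section have been regular since that witness left $v^-$. By Lemma \ref{le:quiet}, nobody waits in the section of a quiet bottleneck.

\begin{lemm}\label{le:end}
Fix a bottleneck $u$. Assume that all customers are on $C$ and that all other bottlenecks are quiet. Then the scenario can be ended in bounded time with a final law which does not depend on the past.
\end{lemm}

\begin{proof}
Cruise until customers wait only at $u$. A customer leaving $u$ is then back within $w(C)-d\le(N-1)d$. Station $u$ needs $(N-1)d$ to serve the other customers. So, after one more lap, $u$ is never idle.

Mark $N$ consecutive departures from $u$, at dates $t,t+d,\dots,t+(N-1)d$. Draw the subsequent service of the $n$-th marked customer at a random station $i$ from $J_i^{M+n}$. Stop at time $t+(N-1)d$. The $n$-th marked customer left $u$ a time $(N-n)d$ earlier, and has either travelled without waiting since then or is back at $u$. A service has just begun at $u$. The state is thus a fixed function of the service times of the marked customers.
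\end{proof}

The next lemma uses the other circuits to push the waiting customers towards a single bottleneck.

\begin{lemm}\label{le:move}
Assume that all customers are on $C$. Each of the following can be achieved in bounded time, with all customers on $C$ at the end.
\begin{enumerate}
\item[(a)] Let $v\ne v'$ be bottlenecks such that $v'$ is unavoidable and no bottleneck of $[v,v')$ is. All bottlenecks of $[v,v')$ are made quiet, and those outside $[v,v']$ which were quiet remain so.
\item[(b)] Assume that no bottleneck is unavoidable. All bottlenecks are made quiet, except possibly one which does not depend on the initial state.
\end{enumerate}
\end{lemm}

\begin{proof}
Suppose first that some circuit $C'$ is disjoint from $C$. We are then in case (b). Gather the customers on $C'$, and bring them back along a path which first meets $C$ at a station $z$. The first one to arrive has nobody ahead of him until he returns to $z$. He is a witness for every bottleneck other than $z^+$, and irregular arrivals occur only at $z$. This proves (b) in this case.

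Suppose now that every circuit meets $C$. Let $v$ be a bottleneck avoided by some circuit. Order $C\setminus\{v\}$ linearly, starting just after $v$. The successive visits of the avoiding circuit to $C$ cannot always increase. So there is a path from some $y\in C$ to some $z\in C$, with no intermediate station on $C$, such that $v\in(y,z)$. We allow a circuit with $y=z$, in which case $(y,z)=C\setminus\{y\}$. Call this path the bypass.

We define the \emph{diversion at $v$} as follows. Cruise until customers wait only at bottlenecks. Send every departure from $y$ through the bypass, until $(y,z)$ is empty. Then resume routing along $C$, let the bypass empty, and cruise for one more lap. This takes a bounded time. We claim:
\begin{quote}
$(*)$ After the diversion, a bottleneck other than $z^+$ is quiet if it was quiet before, or if it belongs to $(y,z)$.
\end{quote}
Irregular arrivals occur only at $z$, which gives the first assertion. Let $v''\in(y,z)$ be a bottleneck other than $z^+$, so that its section does not contain $z$. The first customer sent from $y$ along $C$ after the interruption crosses $(y,z)$ without waiting. If the section of $v''$ lies in $(y,z)$, he is a witness. Otherwise this section contains $y$. Its part up to $y$ contains no bottleneck, and has had only regular arrivals since the initial cruise. By Lemma \ref{le:quiet} he did not wait there either, so he is again a witness. This proves $(*)$.

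In case (a), the circuit formed by the bypass and $[z,y]$ contains $v'$. Hence $z\in(v,v']$ and $z^+\in(v,v']$. By $(*)$, the bottlenecks of $[v,z^+)$ become quiet, and only $z^+$ can cease to be quiet. We repeat with $z^+$ in place of $v$ until $v'$ is reached.

In case (b), start from any $v$, put $v'=v^-$, and proceed in the same way. At each step all bottlenecks outside the current interval $[v,v']$ are quiet. Either we reach $v'$, or at some step $z\notin(v,v']$. In the latter case $[v,v']\subset(y,z)$, and after this step all bottlenecks other than $z^+$ are quiet. The sequence of diversions does not depend on the initial state.
\end{proof}

\begin{prop}\label{pr:sat}
If there is a saturated circuit and neither (B) nor (C) holds, then $\cE_R$ is synchronizable.
\end{prop}

\begin{proof}
Let $C$ be saturated of level $d$, and let $K'$ be the set of its unavoidable bottlenecks. If $K'$ is empty, apply Lemma \ref{le:move}(b). If $K'=\{v'\}$, apply Lemma \ref{le:move}(a), with $v$ the bottleneck following $v'$. In both cases Lemma \ref{le:end} concludes.

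Let $|K'|\ge2$. If all circuits were saturated of level $d$, we would have $D=d$ and $K=K'$, and (B) or (C) would hold. So some circuit is not saturated of level $d$. Transform $C$ into this circuit one block at a time, the blocks being those defined by $K'$. We find circuits $C_1$ and $C_2$ which differ only in one block $l$, such that $C_1$ is saturated of level $d$ and $C_2$ is not. Since $C_2$ contains $K'$, it is free, or saturated of a level larger than $d$.

Cruise on $C_2$. After a bounded time, nobody waits outside block $l$. If $C_2$ is free, this follows from Lemma \ref{le:const}. Otherwise it follows from Lemma \ref{le:quiet}, because the stations in question have $b_i\le d$ and are not bottlenecks of $C_2$. After one more lap, all bottlenecks of $C_1$ outside block $l$ are quiet, with respect to $C_1$.

Now route along $C_1$, letting the customers who are not on $C_1$ follow $C_2$ until they reach it. Irregular arrivals occur only in block $l$. The only unavoidable bottleneck of $C_1$ in this block is $u_l$. By Lemma \ref{le:move}(a) we can make all bottlenecks of $C_1$ other than $u_l$ quiet. Lemma \ref{le:end} concludes.
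\end{proof}

\subsection{Stability of networks whose circuits are all free}\label{ss:free}

Here all stations are deterministic. Fix a station $o$ with $b_o=D$, and a circuit $C_o$ through $o$. Every closed walk through $o$ has weight larger than $ND$. Suppose that the $N$ customers leave $o$ at dates $t+D,\dots,t+ND$ and follow $C_o$ without waiting. None is back at $o$ by time $t+ND$. The state at this time is a fixed one, which we call the \emph{train}. Our aim is to reach it.

We shall use the following property of a station with constant service time at most $D$. It follows from \eqref{eq:rec} by induction, and is akin to Friedman's reduction of tandem queues \cite{frie}.
\begin{quote}
$(**)$ Let consecutive arrivals have dates $a_0,\dots,a_{\mu-1}$ with $a_n\le a_0+nD$, and assume that the first does not wait. Then their departure dates satisfy $x_n\le x_0+nD$. In particular, all have left by time $a_0+\mu D$.
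\end{quote}
At station $o$, these departures are exactly $D$ apart.

\begin{lemm}\label{le:short}
If all circuits are free and some circuit $C$ has weight at most $ND$, then the train can be reached in bounded time.
\end{lemm}

\begin{proof}
Cruise on $C$ until nobody has waited for two laps (Lemma \ref{le:const}). Let $y\in C$ be the origin of a shortest path from $C$ to $o$. The departure dates from $y$ satisfy $x_{n+N}=x_n+w(C)$. Shift the index so that the periodic sequence $x_n-nw(C)/N$ is maximal at $0$. Then $x_n\le x_0+nD$ for $0\le n<N$. Send these $N$ customers along the path to $o$, and then along $C_o$.

Compute the dates provisionally, as if customers who have passed $o$ could not meet those who have not. At each station of the last lap on $C$, customer $n$ leaves at most $nD$ after customer $0$. By $(**)$ the same holds along the path. So the customers leave $o$ exactly $D$ apart and form the train. At each station of the last lap or of the path, all have left at most $ND$ after the arrival of customer $0$. To come back to this station, customer $0$ must complete a closed walk through $o$, which takes more than $ND$. So no such meeting occurs, and the provisional dates are the true ones.
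\end{proof}

Assume now that all circuits have weight larger than $ND$. Cruise on $C_o$ until nobody waits, and disregard the services already completed. We divide the successive arrivals at each station into \emph{platoons}. The first arrival opens a platoon. If a platoon was opened at time $a$, the $n$-th following arrival joins it, with \emph{rank} $n$, as long as its date is at most $a+nD$. The first arrival which fails this test opens the next platoon. By $(**)$ and induction, a customer who opens a platoon does not wait.

We impose one rule on the routing: \emph{all members of a platoon are sent to the same station.} It is non-anticipating, since the destination is chosen when the first member leaves.

\begin{lemm}\label{le:platoon}
The members of a platoon are distinct customers. They all belong to a common platoon at the next station.
\end{lemm}

\begin{proof}
The first repeated customer would have rank at most $N$, and so would arrive at most $ND$ after the opening. But he needs more than $ND$ to come back.

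Let $x_0<x_1<\cdots$ be the departure dates of the members. At the next station, member $0$ has some rank $h\ge0$ in a platoon opened at some time $a$, so $x_0\le a+hD$. Consider an arrival which comes after member $n$ and not after member $n+1$. At least $h+n+1$ arrivals precede it, counted from the opening. By $(**)$ its date is at most $x_{n+1}\le a+(h+n+1)D$. By induction, it joins the platoon.
\end{proof}

We maintain a partition of the customers into \emph{classes}, initially singletons, such that each class has been contained in one platoon. By Lemma \ref{le:platoon}, a class stays within one platoon at each later station. When a platoon contains two classes, we wait until it is complete, which takes at most $ND$, and \emph{merge} them.

As long as no merger occurs, each class forms its platoons alone. Its first member, the \emph{leader}, never waits, and we can choose the walk of each class freely. Let $\mu_c$ be the size of class $c$. Let $s_c$ be the date at which its leader would next arrive at $o$ along a shortest route, if no merger occurred.

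\begin{lemm}\label{le:merge}
Fix $g>0$ in the group generated by the weights of the circuits. If the intervals $[s_c,s_c+\mu_cD]$ of two classes intersect modulo $g$, a merger can be forced in bounded time.
\end{lemm}

\begin{proof}
The weight of a circuit is a difference of weights of two closed walks from $o$: go to the circuit and return, with or without one lap. Such differences form a group. So there are closed walks $Y$ and $Y'$ from $o$ such that $Y'$ is heavier than $Y$ by $g$.

By assumption, there are classes $c\ne c'$ and a bounded integer $n$ with
\[
s_c\le s_{c'}+ng\le s_c+\mu_cD .
\]
Send both classes to $o$. If $n\ge0$, let $c$ follow $Y$ and $c'$ follow $Y'$, each $n$ times. If $n<0$, exchange the two walks and follow them $|n|$ times. Unless a merger occurs earlier, the leader of $c'$ finally reaches $o$ between $0$ and $\mu_cD$ after the leader of $c$. The two leaders are then in the same platoon.
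\end{proof}

\begin{prop}\label{pr:free}
If all circuits are free and (F) does not hold, then $\cE_R$ is synchronizable.
\end{prop}

\begin{proof}
By Lemma \ref{le:short} we may assume that all circuits have weight larger than $ND$. Since $L\le ND$, the group generated by the weights contains some $g\in(0,ND]$. The closed intervals $[s_c,s_c+\mu_cD]$ have total length $ND\ge g$. If there are at least two, they cannot be pairwise disjoint modulo $g$. So at most $N-1$ applications of Lemma \ref{le:merge} leave a single class. Send it to $o$ and then along $C_o$. By $(**)$, it forms the train.
\end{proof}

Part 1 of Theorem \ref{th:main} follows from Propositions \ref{pr:one}, \ref{pr:sat} and \ref{pr:free}, together with Lemma \ref{le:harris}.

\section{Converse Theorems}\label{se:conv}

In this section $D<\infty$. The set $\cE_D$ is absorbing, and it is reached as soon as the initial services are over. We shall use the following remark twice. Suppose that a stationary law is carried by a union of absorbing sets which are level sets of a Borel function. Then its conditional laws given this function are stationary.

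\subsection{Free flow}

Assume (F). All circuits are free and have weight at least $L>ND$, so \S\ref{ss:free} applies. Closed walks have weights in $L\Z$. Hence there is a map $\phi$ from the stations to $\R/L\Z$ with $\phi(o)=0$ and $\phi(j)=\phi(i)+b_i$ for each arc $i\to j$. The \emph{phase} of a customer whose service at $j$ began at time $a$ is $a-\phi(j)\in\R/L\Z$. It is constant as long as he does not wait. Differences of phases are functions of the state.

Let $\Delta$ be the simplex $\{\gamma\in\R^N:\gamma_n\ge D,\ \sum_n\gamma_n=L\}$, taken modulo cyclic permutations. For $\gamma\in\Delta$, let $A_\gamma$ be the set of states with $q_j\le1$ and $r_j\le b_j$ for all $j$, in which the gaps between consecutive phases are given by $\gamma$.

\begin{theo}\label{th:F}
Under (F), each $A_\gamma$, $\gamma\in\Delta$, carries exactly one stationary law. Every stationary law is a mixture of these.
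\end{theo}

\begin{proof}
Placing the customers along $C_o$ shows that $A_\gamma$ is non-empty. In $A_\gamma$, different customers arrive at a given station at least $D$ apart. So nobody waits, and $A_\gamma$ is absorbing.

The weights of the closed walks from $o$ form a semigroup generating $L\Z$, and so include all large multiples of $L$. We can therefore bring the customers to $o$ at dates $t,t+\gamma_1,\dots,t+\gamma_1+\dots+\gamma_{N-1}$, with $t$ bounded, and send them along $C_o$. The state at time $t+L$ depends only on the chosen representative of $\gamma$. So $A_\gamma$ is synchronizable, and Lemma \ref{le:harris} gives the first statement.

From any state of $\cE_D$, apply Lemma \ref{le:merge} with $g=L$ as long as possible. When the intervals $[s_c,s_c+\mu_cD]$ are disjoint modulo $L$, send every class through $o$, starting again if a merger occurs. The members of class $c$ then have phases $s_c+nD$, $0\le n<\mu_c$, and all gaps are at least $D$. So $\bigcup_\gamma A_\gamma$ is reached in bounded time with a probability bounded below. It is therefore reached a.s., and it carries every stationary law.
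\end{proof}

\subsection{Twin bottlenecks}

Assume (B) or (C). Every circuit is then saturated of level $D$. We use the blocks defined by $K=\{u_0,\dots,u_{\kappa-1}\}$. Let $W_l$ be the largest weight of a path from $u_{l-1}$ to $u_l$ through block $l$. Then $W_l\ge D$ and $\sum_lW_l=W$. Put
\[
\Theta=\Bigl\{\theta\in\R^\kappa:\ \theta_l\ge W_l\text{ for all }l,\ \ \sum_l\theta_l=ND\Bigr\}.
\]
This is a simplex of dimension $\kappa-1$ under (B), and a point under (C).

Customers can overtake each other inside a block. To compare departure dates we use \emph{tickets}, which are labels moved by the routing decisions independently of time.

Give tickets $1,\dots,N$ to the initial customers, starting from the last station in the order of Section \ref{se:model} and ending with $u_0$. Move the tickets one at a time, in increasing order. At each station a ticket uses the first routing decision of that station not yet used by a ticket. It moves until it enters $u_0$, where its value increases by $N$ and it awaits its new turn.

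Each station thus sees an increasing sequence of tickets $t_j(1)<t_j(2)<\cdots$. We associate the $n$-th departure from $j$ with $t_j(n)$; the two have the same destination. The stations of $K$ see consecutive tickets. For $0\le l<\kappa$, let $y_l(t)$ be the date of the departure from $u_l$ associated with ticket $t$, and put $y_\kappa(t)=y_0(t+N)$.

Let $Q_l$ be the number of customers in block $l$. At any time, if the next departure from $u_{l-1}$ is $y_{l-1}(t)$, then the next one from $u_l$ is $y_l(t-Q_l)$. This holds initially and is preserved by each departure. So if no station of $K$ is ever idle, the \emph{lags}
\begin{equation}\label{eq:lag}
y_l(t)-y_{l-1}(t)=Q_lD+r_{u_l}-r_{u_{l-1}},\qquad1\le l\le\kappa,
\end{equation}
are constant and can be read from the state. Let $A_\theta$ be the set of states of $\cE_D$ from which a.s.\ no station of $K$ is ever idle, and whose vector of lags is $\theta$. It is absorbing.

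Given $\theta\in\Theta$ and $\alpha\in\R$, put $\alpha_{u_l}=\alpha+\theta_1+\dots+\theta_l$ for $0\le l<\kappa$. For a station $j\notin K$ of block $l$, let $\alpha_j-\alpha_{u_{l-1}}$ be the largest weight of a path from $u_{l-1}$ to $j$ in this block. For each arc $i\to j$ we have
\begin{equation}\label{eq:pot}
\alpha_i+b_j\le\alpha_j+ND\,\mathbf 1_{\{j=u_0\}} .
\end{equation}
The \emph{deadline} of the $n$-th departure from $j$ is $\alpha_j+t_j(n)D$. A departure is \emph{tight} if it occurs exactly at its deadline. The following lemma is proved in \S\ref{ap:dead}.

\begin{lemm}\label{le:dead}
Assume that the services in progress at time $0$ end by their deadlines. Then a.s.\ all services do. Moreover, suppose that the first tight departure from $j$ does not end a service in progress at time $0$. Then its service time equals $b_j$, and there is an arc $i\to j$, with equality in \eqref{eq:pot}, such that $i$ has a tight departure.
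\end{lemm}

\begin{theo}\label{th:B}
Under (B) or (C), each $A_\theta$, $\theta\in\Theta$, carries exactly one stationary law. Every stationary law is a mixture of these.
\end{theo}

\begin{proof}
\emph{The set $A_\theta$ is non-empty.} Place all the customers at stations of $K$, as follows. Put $r_{u_0}=D$. Define successively integers $Q_l\ge1$ and numbers $r_{u_l}\in(0,D]$ by $Q_lD+r_{u_l}=\theta_l+r_{u_{l-1}}$, which is possible since $\theta_l\ge D$. Summing shows that $r_{u_\kappa}=D$ and $\sum_lQ_l=N$. This defines a state $\xi_\theta$. Choose $\alpha$ so that the first departure from $u_0$ is tight. By construction, so is the first departure from each $u_l$. Departures from $u_l$ are at least $D$ apart, and their deadlines are exactly $D$ apart. By Lemma \ref{le:dead} they are all tight. Hence $\xi_\theta\in A_\theta$.

\emph{The set $A_\theta$ is synchronizable.} Gather the customers on a circuit and use the scenarios of \S\ref{ss:sat}. Applying Lemma \ref{le:move}(a) in each block makes all bottlenecks outside $K$ quiet. After a bounded cruise, customers wait only at stations of $K$. The law of the scenario is absolutely continuous with respect to the true one, so these stations are never idle and the lags remain equal to $\theta$. On a circuit there is no overtaking, so a customer leaves $u_l$ exactly $\theta_l$ after leaving $u_{l-1}$. End the scenario as in Lemma \ref{le:end}, with $u=u_0$. The final state is a fixed function of $\theta$ and of the service times of the marked customers. Lemma \ref{le:harris} now gives the first statement.

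\emph{There is no other stationary regime.} Start from any state, and apply Lemma \ref{le:dead} with $\alpha$ large. The sequence $y_l(t)-tD$ is bounded above, and its increments are the idle times of $u_l$. So the total idle time of $u_l$ is finite, and $y_l(t)-y_{l-1}(t)$ has a limit $\theta_l^\infty$. These limits add up to $ND$.

Fix $l$ and $\eta>0$. Consider the scenario which cruises on a circuit containing a path of weight $W_l$ in block $l$, with service times at least $b_i-\eta$. In bounded time it produces a new $t$ with $y_l(t)-y_{l-1}(t)\ge W_l-k\eta$. Its probability is bounded below on $\cE_D$, so it occurs infinitely often a.s. Therefore
\begin{equation}\label{eq:lim}
\theta^\infty\in\Theta\quad\text{a.s., from every initial state.}
\end{equation}
Under a stationary law, a station with finite total idle time is a.s.\ never idle. By \eqref{eq:lim}, this law is carried by $\bigcup_{\theta\in\Theta}A_\theta$.
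\end{proof}

\subsection{The boundary case}

\begin{theo}\label{th:C}
Under (C), there is a unique stationary law $\pi$, and the averages \eqref{eq:ces} converge weakly to $\pi$ from every initial state. There is an initial state for which the law of $X(s)$ is singular with respect to $\pi$ at every time $s$. In particular $X$ is not positive Harris recurrent.
\end{theo}

\begin{proof}
Here $\Theta=\{\theta\}$ with $\theta_l=W_l$, and Theorem \ref{th:B} gives existence and uniqueness.

Make $\cE_D$ compact by allowing $r_i=0$ when $q_i>0$, such a service ending at time $0$. Fix the initial queue lengths, and the service and routing sequences of each station. If two initial vectors satisfy $r\le r'+c$ with $c\ge0$, then all departure dates satisfy $x\le x'+c$. This is the monotonicity used by Baccelli \& Foss \cite{BaFo}; it follows from \eqref{eq:rec} by induction on the dates $x'$ in increasing order. So $X(s)$ is continuous in the initial state, unless $s$ is a departure date. Hence $\Gamma$ preserves continuous functions. Every weak limit point of \eqref{eq:ces} is then $\Gamma$-invariant. It is therefore carried by $\cE_D$, and equals $\pi$.

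By (C), there is a block $l$ in which every path of weight $W_l$ contains a station with no atom at $b_i$. Start from $\xi_\theta$, with $r_{u_l}$ halved, and keep the same deadlines. All departures from $u_{l-1}$ are still tight, and the first departure from $u_l$ is not.

Suppose that $u_l$ has a tight departure. The other stations of block $l$ are initially empty, so we can apply the second part of Lemma \ref{le:dead} repeatedly until we reach $u_{l-1}$. We obtain a path of weight $W_l$ on which each station $i$ has had a service time equal to $b_i$. This has probability zero.

So a.s.\ all departures from $u_l$ are strictly early. By \eqref{eq:lim}, their advance on the deadline tends to $0$. Hence $u_l$ is idle at arbitrarily late times, a.s. It follows that $P(X(s)\in A_\theta)=0$ for all $s$, whereas $\pi(A_\theta)=1$.
\end{proof}

\section{Appendix}

\subsection{Proofs of Lemmas \ref{le:const} and \ref{le:spine}}\label{ap:paths}

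Take as time origin a moment when the network cruises on $C$. Number the stations of $C$ from $1$ to $m$. A position $p\in\Z$ stands for station $p$ modulo $m$. Number the customers from $1$ to $N$, starting from station $m$ and going backwards, in FIFO order within each station. The \emph{vertex} $(p,n)$ denotes the service of customer $n$ at position $p$, with the identification $(p+m,n)=(p,n+N)$. It is \emph{initial} if this service is in progress at time $0$. For the later services, \eqref{eq:rec} reads
\[
x(p,n)=\sigma(p,n)+\max\bigl(x(p-1,n),x(p,n-1)\bigr),
\]
where services completed by time $0$ are omitted.

A \emph{chain} is a sequence of vertices linked by horizontal steps $(1,0)$ and vertical steps $(0,1)$. Its \emph{value} is the sum of the service times of the vertices it enters. Thus $x(e)$ is the maximum, over chains from an initial vertex to $e$, of the initial residual time plus the value. A chain attaining this maximum is \emph{optimal}.

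The \emph{height} of $(p,n)$ is $Np+mn$. Each step increases it by an amount between $1$ and $m+N$. Initial vertices have heights in $(0,2mN]$, and all higher vertices begin after time $0$. A vertex of bounded height is completed in bounded time. Two vertices whose heights differ by at least $mN$ are joined by a chain, as one sees by representing their difference with second coordinate in $[0,N)$.

\begin{proof}[Proof of Lemma \ref{le:const}]
We show that $x(p-1,n)\ge x(p,n-1)$ when the height is large. Take an optimal chain to $(p,n-1)$. Replacing $N$ consecutive vertical steps by $m$ horizontal ones preserves the endpoints and does not decrease the value. So we may assume that there are no $N$ consecutive vertical steps. If the height is large, the chain then has more than $m$ horizontal steps.

It ends with a horizontal step followed by $q\ge0$ vertical steps. Delete these $q+1$ steps. What remains still visits a station where $s_i$ is maximal. Insert $q+1$ vertical steps there. We obtain a chain to $(p-1,n)$ whose value is at least that of the original one.
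\end{proof}

\begin{proof}[Proof of Lemma \ref{le:spine}]
We define a nominal service time for each vertex, a bi-infinite chain called the \emph{spine}, and numbers $\lambda,g_1,\dots,g_m$ with $\sum_ig_i=N\lambda$.

In case (a), the nominal time at station $i$ is $s_i$. The spine is the vertical chain at the station where $s_i$ is maximal. We put $\lambda=\max_is_i$ and $g_i=s_i+(N\lambda-\sum_js_j)/m$.

In case (b), the nominal time at station $i$ is $b_i$ for customer $N$, and $s_i$ for the others. The spine is the horizontal chain of customer $N$. We put $\lambda=w(C)/N$ and $g_i=b_i$.

The scenario draws each service time within $\eta$ of its nominal value, where $\eta<\min_is_i$ will be small. The \emph{cost} of a step entering a vertex $e$ at station $i$ is $g_i-\sigma(e)$ if it is horizontal, and $\lambda-\sigma(e)$ if it is vertical. Since $\sum_ig_i=N\lambda$, the sum of the value and the cost of a chain depends only on its endpoints. So every portion of an optimal chain has minimal cost.

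The nominal costs are non-negative, and vanish on the steps of the spine. Let $\delta$ be the smallest positive one. In case (a), every other step has positive nominal cost. In case (b), this is so for vertical steps into a customer other than $N$, and for horizontal steps of such a customer into a station with $s_i<b_i$. In both cases a step leaving the spine has positive nominal cost, and so has at least one of any $m+1$ consecutive steps which are not steps of the spine. Choose $\eta$ with
\[
\eta\,(m+N+1)\le\frac{\delta}{2(m+1)} .
\]
An excursion of $\ell$ steps away from the spine costs at least $\delta\ell/(m+1)-\eta\ell$. The portion of the spine with the same endpoints costs at most $\eta(m+N)\ell$, which is less. So optimal chains make no excursion.

More generally, $\ell$ consecutive steps which are not steps of the spine cost at least $\delta\lfloor\ell/(m+1)\rfloor-\eta\ell$. If $\ell$ is large, their endpoints are also joined by a chain which follows the spine except for a bounded number of steps. Its cost is at most a constant plus $\eta(m+N)\ell$. So in an optimal chain $\ell$ is bounded.

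An optimal chain therefore follows the spine, except for a bounded number of steps at each end. Hence there are a vertex $e_0$ of the spine, of height larger than $2mN$, and a number $h$, both independent of the initial state, such that every optimal chain to a vertex $e$ of height at least $h$ contains $e_0$. For these vertices, $x(e)-x(e_0)$ is the largest value of a chain from $e_0$ to $e$.

Fix a vertex $e_1$ of height at least $h+mN$, and stop at time $x(e_1)$, which is bounded. All vertices of height less than $h$ are then completed. The state is determined by the differences $x(e)-x(e_1)$ for $e$ of height at least $h$. These are fixed functions of service times whose joint law does not depend on the initial state.
\end{proof}

\subsection{Proof of Lemma \ref{le:dead}}\label{ap:dead}

We argue by induction on the ticket and, for a given ticket, along the order of the stations. Consider the $n$-th service at $j$, assumed not to be in progress at time $0$. Put $t=t_j(n)$ and $s=\alpha_j+tD-b_j$.

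If $n>1$, the previous departure from $j$ occurs by time $\alpha_j+(t-1)D\le s$. Let $t'\le t$ be one of the first $n$ tickets of $j$. Either it belongs to a customer initially at $j$, or it came along an arc $i\to j$. In the second case, the departure from $i$ associated with it goes to $j$. By the induction hypothesis and \eqref{eq:pot}, this departure occurs by time
\[
\alpha_j-b_j+t'D\le s .
\]
Different tickets correspond to different arrivals. So by time $s$, station $j$ has received at least $n$ customers and served at least $n-1$. The $n$-th service begins by time $s$, and ends by $s+b_j$, which is its deadline.

Suppose that it is the first tight departure from $j$. Then the service begins exactly at time $s$ and lasts $b_j$. The previous departure, if any, occurs strictly before $s$. The customers corresponding to the tickets $t'<t$ are also present strictly before $s$. So ticket $t$ came along an arc $i\to j$, and the corresponding arrival occurs exactly at time $s$. This requires equality in \eqref{eq:pot} and a tight departure from $i$. \qed

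\end{document}
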